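# Concourse: An Asymptotically Hop-Optimal Mixnet with Fixed Wiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Stadium sends each message through two chains of verifiable shuffles and hides the traffic between them with noise. If the volume on every link is instead fixed before the round, it reveals nothing, but corrupt servers can steer messages by choosing their permutations. We ask how many sequential shuffles, or hops, such a fixed wiring needs.

We assume idealized re-encryption and verifiable shuffles. Each of $m$ servers is corrupt independently with constant probability $f$, and all but two users may be malicious. Let $\lambda=\log_{1/f}(1/\delta)$ and $\mu=\log_{1/f}m$. For constant $0<\epsilon\le1$ and $\mu\ll\lambda\le m^{o(1)}$, the least number of hops that makes a swap of two messages $(\epsilon,\delta)$-differentially private is
$$\lambda+(2+o(1))\sqrt{\lambda\mu}.$$
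This is asymptotically half the length of two chains that each contain an honest server. The lower bound covers every wiring and batch size. The construction uses no noise, but needs batches of order $m^2\ln(1/\delta)$ messages, which the adversary itself may supply. If each message must instead leave at an exactly uniform position, two layers of chains are optimal.

## 1 Introduction

A parallel mixnet divides its messages among many servers, so its latency is governed by the number of shuffles that a message undergoes in sequence. Stadium [14] uses two layers of chains, each chain long enough to contain an honest server except with probability $\delta$. This costs about $2\lambda$ hops. The only obvious lower bound is $\lambda$, since a shorter route is entirely corrupt with probability above $\delta$.

Stadium inherits its two layers from Golle and Juels [3], whose input chains send a parcel of fixed size to each output chain. Borisov [2] showed that this design leaks: an attacker who supplies the other messages can subtract them from the known parcel sizes and find the victim's output chain. Stadium therefore lets users choose their routes, and adds noise to the $\Theta(m^2)$ counts that this exposes.

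We ask whether fixed parcels had to be abandoned, and whether two long chains are the best use of the servers. Stadium's privacy notion makes the question precise, because differential privacy tolerates a small bias in where a message goes. That tolerance turns out to be worth a factor of two in latency.

In the model of Section 2, our contributions are:

- **Optimality of two layers for exact anonymity.** Any fixed wiring with $T$ hops can be biased by $\lfloor T/2\rfloor$ servers, which matches Golle and Juels.
- **A lower bound for differential privacy.** Every fixed wiring needs $\lambda+(2-o(1))\sqrt{\lambda\mu}$ hops, for constant $f,\epsilon$ and $\mu\ll\lambda\le m^{o(1)}$.
- **A matching design,** Concourse, for the same range and sufficiently large batches. It uses many layers of short chains. Its analysis also shows that, for large batches, one additional hop repairs Borisov's leak.

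The results are asymptotic, and the batches in our proofs are too large for Stadium's deployments. The lower bounds do not apply when senders choose routes, or when routes are drawn afresh after each shuffle.

## 2 Goals

### 2.1 Threat Model

There are $m\ge2$ servers and $n=mb$ messages. A round has $T$ steps, and in each step every server shuffles one batch of $b$ messages. We call a server at a given step a *node*. It has $b$ input wires and $b$ output wires.

A *wiring* identifies the output wires of each step with the input wires of the next. The wires from one node to another form a *link*, whose *weight* is their number divided by $b$. The weights between consecutive steps form a doubly stochastic matrix. A *mixnet* is a probability distribution over wirings, so it includes any seeded arrangement of the servers.

Each server is corrupt with probability $f\in(0,1)$, independently of the other servers and of the wiring. An honest node applies a fresh uniform permutation. The adversary sees the wiring and chooses the permutations of all corrupt nodes.

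**Cryptographic assumptions.** We use the usual abstraction of a re-encryption mixnet [3, 4]. Ciphertexts reveal nothing, so the adversary's choices are independent of the honest permutations and plaintexts. Proofs of shuffling restrict corrupt nodes to permuting their batches, and messages are decrypted only after the last step. A realization needs a committee with an honest member to check the proofs and hold the key. Its work is not counted in $T$.

### 2.2 Privacy

Let $\pi$ be the resulting bijection from inputs to outputs. The view $V$ consists of the wiring, the corrupt set, the adversary's coins and $\pi$. For a transposition $\tau$ of two inputs, $V^\tau$ is the same view with $\pi\circ\tau$ in place of $\pi$.

**Definition 1.** *A mixnet is $(\epsilon,\delta)$-private if, for every adversary, transposition $\tau$ and set $S$,*
$$\Pr[V\in S]\le e^\epsilon\Pr[V^\tau\in S]+\delta .$$

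This is Stadium's definition for inputs that differ by exchanging two users' messages, also called differential obliviousness [5]. Since the view includes all of $\pi$, the adversary may know and recognize every other message.

### 2.3 Latency

Our goal is to minimize $T$. Throughout, $\log$ has base $1/f$, and $\lambda=\log(1/\delta)$, $\mu=\log m$.

**Theorem 1.** *Fix $f\in(0,1)$ and $\epsilon\in(0,1]$. Let $m\to\infty$, with $\lambda/\mu\to\infty$ and $\lambda=m^{o(1)}$. Every $(\epsilon,\delta)$-private mixnet, with any batch size, has*
$$T\ge\lambda+(2-o(1))\sqrt{\lambda\mu}.$$
*There is one with $T\le\lambda+(2+o(1))\sqrt{\lambda\mu}$ and $b=O(m^2\ln(1/\delta))$.*

## 3 Overview

**Two savings for the adversary.** Suppose the wiring takes $L$ steps to connect every node to every other. Some window of about $L$ steps then fails to connect some pair of nodes, and the adversary need not corrupt anything in that window. Elsewhere, it can steer a message to any of $m$ routes once every $L$ steps, which saves about $\mu$ corruptions each time. The total saving is roughly $L+\mu T/L\ge2\sqrt{\mu T}$. Fast mixing helps the attacker steer, while slow mixing lets it skip hops.

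**Short chains.** Concourse balances these savings. It joins short chains by a sparse graph and tolerates chains that are entirely corrupt. It needs every path to contain a few chains with an honest server, and it needs corrupt chains to be rare.

**Attacker messages as cover.** After an honest re-encryption, the attacker cannot recognize its own messages until they are decrypted. We use two of them to exchange the routes of the two victims.

**Presentation outline.** Section 4 gives the lower bounds and Section 5 the design. Section 6 analyzes its privacy and applies it to dead drops. The longer proofs are in the appendices.

## 4 Limits of Fixed Wirings

### 4.1 Exact Anonymity

A wiring is *perfect* against a set of servers if, whatever permutations they choose, each input leaves at a uniformly random output. A *chain* is a sequence of nodes joined by links of weight one.

Suppose $m\mid b$. The two-layer wiring has $m$ input chains and $m$ output chains, each with $\ell\le m$ distinct servers, and links of weight $1/m$ between the layers. It has $2\ell$ hops and is perfect against any $\ell-1$ servers. Against a random corrupt set it fails with probability at most $2mf^\ell$. The next theorem shows that the first guarantee is exactly optimal, and that the second is optimal up to $O(\log T)$ hops.

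**Theorem 2.** *Every wiring with $T$ hops fails to be perfect against some set of at most $\lfloor T/2\rfloor$ servers. If a mixnet is perfect against the corrupt set with probability at least $1-\delta\ge1/2$, then*
$$T\ge2(\lambda+\mu)-2\log(2T^2).$$

*Proof.* Given in Appendix A. □

### 4.2 Differential Privacy

**Theorem 3.** *Suppose $m\ge2T^3$, and let $\nu=\log(m/(2T^3))$. Every $(\epsilon,\delta)$-private mixnet with $T$ hops satisfies*
$$\delta\ge\frac{e^{-\epsilon}}{4Tm^8}\,f^{\,T-2\sqrt{\nu T}}.$$

*Proof.* Given in Appendix B. □

This gives the lower bound in Theorem 1. We may assume $T\le2\lambda$, so $\nu=(1-o(1))\mu$. Taking logarithms gives $T\ge\lambda+2\sqrt{\nu T}-O(\mu)$. In particular $T\ge(1-o(1))\lambda$, and substituting this under the square root proves the bound.

## 5 Arranging in Short Chains

Concourse has $r$ layers, each with $m$ chains of length $w$. It has a degree parameter $d$ with $2\le d\le m$, and both $d$ and $m$ divide $b$.

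**Between layers.** Number the chains of each layer modulo $m$. Chain $x$ sends $b/d$ messages to each of the chains $dx,dx+1,\dots,dx+d-1$ in the next layer. This is a generalized de Bruijn graph [6].

**Exit step.** Each chain of layer $r$ sends $b/m$ messages to each of $m$ exit nodes, which shuffle once more. Thus $T=rw+1$.

**Assigning servers.** As in Stadium, each step assigns servers to positions by an independent uniform permutation.

Let $W$ be the matrix of weights between layers, and let $k$ satisfy $d^k\le m<d^{k+1}$. It is doubly stochastic because $dx+j$ ranges once over $0,\dots,dm-1$. Row $x$ of $W^i$ is the distribution modulo $m$ of a uniform element of an interval of $d^i$ integers. Hence
$$|W^i_{xy}-1/m|\le d^{-i}\ \ (i\ge0),\qquad W^i_{xy}\in\{0,d^{-i}\}\ \ (i\le k),\qquad W^i_{xy}>0\ \ (i>k).\tag{1}$$

## 6 Privacy Analysis

In Sections 6.1 and 6.2 we fix the wiring, the corrupt set and the adversary's permutations. A chain is *good* if it contains an honest server, and *bad* otherwise. Good chains apply independent uniform permutations, and bad chains apply fixed ones. A *full path* is a sequence of linked chains, one from each layer.

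### 6.1 One Message

**Lemma 4.** *Suppose that at most $Z$ chains are bad, where $Z\ge1$, and that every full path contains at least $g\ge1$ good chains. Suppose also that $\zeta=4Zd^{-k/(k+1)}\le1$. Then each input uses each wire leaving layer $r$ with probability within $2m\zeta^{g-1}/n$ of $1/n$.*

*Proof.* Given in Appendix C. □

### 6.2 Attacker-Controlled Inputs

Uniformity of each message does not imply privacy, as Borisov's attack shows. The exit step closes the gap.

**Lemma 5.** *Let $0<\epsilon\le1$ and $0<\delta<1$, and suppose that:*

1. *every full path contains at least two good chains;*
2. *each input uses each wire leaving layer $r$ with probability within $\epsilon/(20n)$ of $1/n$;*
3. *some honest exit node $z$ is reached from every good chain with probability at least $1/(2m)$.*

*If $b\ge3600\,m^2\epsilon^{-2}\ln(32rm^5/\delta)$, then $\Pr[\pi\in S]\le e^\epsilon\Pr[\pi\circ\tau\in S]+\delta$ for all $\tau$ and $S$.*

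*Proof.* Given in Appendix D. □

For $r=2$ and $d=m$, all three conditions hold as soon as every chain is good. This gives the repair of Borisov's leak.

**Corollary 6.** *For $\epsilon,\delta,b$ as in Lemma 5 with $r=2$, the two-layer wiring followed by one exit step is $(\epsilon,\delta)$-private against any $\ell-1$ corrupt servers. It has $2\ell+1$ hops.*

### 6.3 Malicious Servers

We now choose the parameters. The case of constant $\epsilon$ completes Theorem 1.

**Theorem 7.** *Fix $f$ and let $m\to\infty$. Suppose $0<\epsilon\le1$, $\lambda=m^{o(1)}$ and $\mu'=\log(m/\epsilon)=o(\lambda)$. Concourse can be made $(\epsilon,\delta)$-private with*
$$T\le\lambda+(2+o(1))\sqrt{\lambda\mu'},\qquad b=O(m^2\epsilon^{-2}\ln(1/\delta)).$$

*Proof.* Fix an integer $K\ge1$ and set
$$d=\lfloor m^{1/K}\rfloor,\qquad Z=\lceil\lambda\rceil,\qquad g=\left\lceil (K+3)\frac{\mu'}{\mu}\right\rceil,\qquad w=\left\lceil\frac{\mu}{K}\sqrt{\frac{\lambda}{\mu'}}\right\rceil .$$
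Note that $\mu'\ge\mu$ and $w/\mu\to\infty$. Let $r$ be the least integer with
$$(r-g)w\ge\lambda+r\log(2d)+2\mu.\tag{2}$$

*Hops.* We have $(g+1)w\le(1+5/K+o(1))\sqrt{\lambda\mu'}=o(\lambda)$ and $\log(2d)=o(w)$. Therefore $rw=(1+o(1))\lambda$ and $r\log(2d)=(1+o(1))\sqrt{\lambda\mu'}$. By the minimality of $r$,
$$T\le\lambda+r\log(2d)+2\mu+(g+1)w+1\le\lambda+(2+5/K+o(1))\sqrt{\lambda\mu'}.$$

*The arrangement.* Put $f_1=f+m^{-1/3}$. By Hoeffding's inequality, more than $f_1m$ servers are corrupt with probability at most $\exp(-2m^{1/3})=o(\delta)$. Otherwise some exit node is honest, and any $j$ given chains are all bad with probability at most $p^j$, where $p=f_1^w$. Since $rw=m^{o(1)}$, we have $(f_1/f)^{rw}\to1$.

For large $m$ we have $rmp\le f^2$. So more than $Z$ chains are bad with probability at most $(rmp)^{Z}\le\delta^2$.

There are $md^{r-1}$ full paths. By (2), one of them has fewer than $g$ good chains with probability at most $m(2d)^rp^{r-g}\le2\delta/m$.

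These three failures have total probability $o(\delta)$. Assume that none occurs.

*Applying the lemmas.* Since $k\ge K$, we have $\zeta\le m^{-1/(K+1)+o(1)}$. Also $g-1\ge(K+2)\mu'/\mu$, so $2m\zeta^{g-1}\le\epsilon/20$ for large $m$. Lemma 4 now gives condition 2 of Lemma 5, and condition 1 holds because $g\ge2$.

A message leaving a good chain enters any specified chain with probability at most $1/d$. Considering the first bad chain it enters, it ever enters one with probability at most $Z/d\le1/4$. It therefore reaches each exit node with probability at least $3/(4m)$, which gives condition 3.

Apply Lemma 5 with $\delta/2$, taking $b$ to be the least sufficiently large multiple of $dm$. Finally, let $K\to\infty$ slowly. □

### 6.4 Dead Drops

Stadium also hides whether two users are talking at all. This needs noise, because the number of shared dead drops is visible. The amount, however, no longer has to grow with $m$.

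Suppose honest servers fill $q$ pairs of inputs. For each pair, a secret fair coin decides whether it goes to one fresh dead drop (heads) or to two (tails). Assume that these messages, and those of Alice and Bob, enter the mixnet.

**Corollary 8.** *Suppose the mixnet is $(\epsilon,\delta)$-private, with $\epsilon\le1$ and $\delta\le1/2$, and $q\ge C\epsilon^{-2}\ln(1/\delta)$ for a suitable absolute constant $C$. Then the list of dead drops at the outputs is $(3\epsilon,O(\delta))$-differentially private with respect to whether Alice and Bob talk or are both idle.*

*Proof.* Suppose they talk. Except with probability $2^{-q}$, some pair has tails. Choose one uniformly, and exchange its two messages with those of Alice and Bob. These two swaps cost $(2\epsilon,(1+e^\epsilon)\delta)$.

Now Alice and Bob are idle, and each coin sequence with $j$ heads has probability $2^{-q}j/(q-j+1)$. By Hoeffding's inequality, $j/(q-j+1)\le e^\epsilon$ except with probability $\delta$. The other direction is symmetric. □

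## 7 Related Work

**Parallel mixnets.** Golle and Juels [3] gave the two-layer wiring, and Borisov [2] found its weakness against attacker-controlled inputs. Klonowski and Kutyłowski [8] studied the distribution of the whole permutation in such networks, and showed that one dishonest server can force a nonconstant number of rounds. Our lower bounds concern one or two messages and hold for arbitrary wirings.

Atom [9] has the threat model closest to ours. It places a group containing an honest server at every node of a permutation network, so it pays about $\lambda+\mu$ hops per layer. It aims at the stronger guarantee of a nearly uniform permutation. We know of no earlier matching bounds on the hop count in this model.

**Other ways to route.** Goodrich and Mitzenmacher [4] place a public random permutation between steps, assume that corrupt servers follow the protocol, and raise the study of other topologies. Shirazi et al. [13] generate routes jointly to stop mixes from biasing them, which is the attack we call steering.

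With sender-chosen routes, Stadium [14], Karaoke [10] and Ando et al. [1] resist active attackers by adding dummy messages. Ingo, Druschel and Garg [7] prove privacy without dummies against honest-but-curious servers. Their failure probability decays at a rate close to $f$ per hop when honest messages are plentiful. Our guarantee allows malicious permutations and needs only two honest messages.

**Techniques.** The proof of Lemma 5 is a switching argument of the kind used in graph enumeration [12]. Its concentration step is a discrete version of Liggett's correlation inequality for exclusion processes [11].

## 8 Conclusion

Among fixed wirings, two long chains are optimal for exact anonymity. For differential privacy with large batches, in the range of Theorem 1, they are twice as long as necessary, and the optimum is $\lambda+(2+o(1))\sqrt{\lambda\mu}$ hops. We have not determined the least sufficient batch size. We also do not know whether Theorem 7 is tight for polynomially small $\epsilon$, or whether $\epsilon=0$ requires $(2-o(1))\lambda$ hops.

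## A Two Layers Are Optimal for Exact Anonymity

We prove Theorem 2. We first show that every path of linked nodes from step 1 to step $T$ has at most $\lfloor T/2\rfloor$ nodes whose control suffices to bias some message.

Cut the path at its links of weight less than one, obtaining chains $C_1,\dots,C_r$. If $r=1$, a message entering $C_1$ never leaves it, and no corruption is needed. Otherwise, take the odd-numbered chains or the even-numbered chains, whichever have fewer nodes in total. Let every other node shuffle uniformly.

For each chosen chain $C_i$, select input wires $e,e'$ such that $e$ comes from $C_{i-1}$ and $e'$ does not. Select output wires $o,o'$ such that $o$ goes to $C_{i+1}$ and $o'$ does not. These exist because the cut links have weight strictly between zero and one. At either end of the network, take any two distinct wires.

Let $J$ be the all-ones $b\times b$ matrix. For $|\xi_i|\le1/b$, the matrix
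$$J/b+\xi_i(\mathbf1_e-\mathbf1_{e'})(\mathbf1_o-\mathbf1_{o'})^{\mathsf T}$$
is doubly stochastic. By Birkhoff's theorem, the adversary can make it the transition matrix of $C_i$ by using a random permutation.

The probability that input $a$ reaches output $c$ is a multi-affine polynomial in the $\xi_i$. The coefficient of $\prod_i\xi_i$ is a product of two end factors and one factor for each pair of consecutive chosen chains $C_i,C_{i+2}$. The latter factor is
$$H(o,e)-H(o,e')-H(o',e)+H(o',e').$$
Here $o,o'$ belong to $C_i$, the wires $e,e'$ belong to $C_{i+2}$, and $H$ is the transition probability under uniform shuffling. The messages leaving $C_{i+1}$ are exactly those that entered it. Hence $H(o,e)=1/b$ and $H(o,e')=H(o',e)=0$, so the factor is positive.

If $C_1$ is chosen, take $a$ to be its wire $e$, and the first end factor is $1$. Otherwise take any input of $C_1$, and that factor is $1/b$. Choose $c$ in the same way.

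The polynomial is thus nonconstant, so some choice of the $\xi_i$ makes it differ from $1/n$. Some deterministic choice of permutations then does so too. This proves the first statement.

For the second, choose a perfect matching of links between each pair of consecutive steps. This partitions the nodes into $m$ paths. Each path shares a server with at most $T^2$ paths, including itself, so at least $m/T^2$ of them are pairwise server-disjoint. Each of these independently permits a bias with probability at least $f^{T/2}$. Therefore $1-\delta\le\exp(-mf^{T/2}/T^2)$, which gives $mf^{T/2}/T^2\le2\delta$. □

## B The Cost of Steering

We prove Theorem 3. Set $\theta=e^{-\epsilon}/(2Tm^2)$, and call a link *heavy* if its weight is at least $\theta$. A doubly stochastic matrix is a convex combination of at most $m^2$ permutation matrices, so the heavy links between consecutive steps contain a perfect matching. The nodes therefore split into $m$ heavy paths, which we call *tracks*.

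**A disconnected window.** Fix the wiring. Let $L\ge1$ be the least integer such that any two nodes $L$ steps apart are joined by a heavy path. This holds vacuously for $L=T$. By minimality, there are nodes $u$ at step $s$ and $v$ at step $s'=s+L-1$ that no heavy path joins. When $L=1$, these are two distinct nodes in one step.

Let $\mathcal E$ be the event that there are heavy paths from step 1 to $u$ and from $v$ to step $T$ whose nodes, other than $u$ and $v$, are all corrupt.

**Claim.** $\Pr[\mathcal E]\ge m^{-4}f^{\,T-2\sqrt{\nu T}}$.

*Proof.* Put $h=\lceil\mu\rceil$ and $P=L+h-1$. Moving forward from $v$, divide the steps into as many full periods of length $P$ as possible, and call the last $h$ steps of each period a *block*. Do the same backward from $u$. The number $j$ of blocks satisfies
$$j\ge(T-L)/P-2\ge T/P-3,\qquad jh\le T.$$
Successive blocks are $L$ steps apart, and the nearest blocks are $L$ steps from $u$ and $v$. So any choice of one track segment in each block extends to heavy paths from step 1 to $u$ and from $v$ to step $T$.

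Let $M=\lfloor m/T^2\rfloor$. In each block we select $M$ track segments. We give each a set of exactly $h$ servers containing its own, padded if the segment repeats a server, so that all $jM$ sets are disjoint. This can be done greedily. Before each selection fewer than $jMh\le TM$ servers have been used, and each lies on at most $h\le T$ segments of the current block. Thus fewer than $T^2M\le m$ segments are excluded.

For each choice $c\in[M]^j$ of selected segments, fix an extension to two paths. Let $U_c$ consist of the $j$ server sets and the servers of the other path nodes outside steps $s,\dots,s'$. Then $|U_c|\le T-L$. Let $F_c$ be the event that $U_c$ is entirely corrupt, and let $Y$ count the $c$ for which $F_c$ holds. By Jensen's inequality,
$$\Pr[\mathcal E]\ge\Pr[Y>0]=\sum_c\Pr[F_c]\,\mathbb E[1/Y\mid F_c]\ge\sum_c\frac{f^{T-L}}{\mathbb E[Y\mid F_c]}.$$

Let $Y_i$ count the entirely corrupt sets of block $i$, so that $Y\le\prod_iY_i$. Given $F_c$, the $Y_i$ are independent, because they depend on disjoint sets of servers. At most $T-L$ sets meet $U_c$, and each other set is corrupt with probability $f^h\le1/m$. Hence $\mathbb E[Y_i\mid F_c]\le T-L+1\le T$, and
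$$\Pr[\mathcal E]\ge f^{T-L}(M/T)^j\ge f^{\,T-L-j\nu}.$$
Finally, $h-1\le\mu$ and $0\le\nu\le\mu$ give
$$L+j\nu\ge P+\nu T/P-4\mu\ge2\sqrt{\nu T}-4\mu .\qquad\square$$

**The attack.** The claim holds for every wiring, so it also holds on average over the mixnet. When $\mathcal E$ occurs, choose the two paths by a fixed rule. For some fixed input $a$, the event $\mathcal E_a$ that $\mathcal E$ occurs and the first path starts at the node of $a$ has probability at least $\Pr[\mathcal E]/m$.

On $\mathcal E_a$, the adversary does three things:

1. It routes $a$ along the first path to $u$.
2. It shuffles uniformly at all its nodes in steps $s,\dots,s'$.
3. It routes $\lceil\theta b\rceil$ output wires of $v$ along the second path to a set $O$ of outputs. Heavy links have room for this many wires.

To reach $v$, message $a$ must use a link that is not heavy. At each step this has probability at most $m\theta$. So, given the wiring and a corrupt set in $\mathcal E_a$,
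$$\Pr[\pi(a)\in O]\le Tm\theta\,\frac{|O|}{b}=\frac{e^{-\epsilon}|O|}{2n}.$$

For every input $a'$, Definition 1 gives
$$\Pr[\mathcal E_a,\ \pi(a')\in O]\le e^\epsilon\Pr[\mathcal E_a,\ \pi(a)\in O]+\delta,$$
the case $a'=a$ being trivial. Averaged over $a'$, the left side equals $\Pr[\mathcal E_a]\,|O|/n$. Therefore
$$\delta\ge\Pr[\mathcal E_a]\frac{|O|}{2n}\ge\Pr[\mathcal E]\frac{\theta}{2m^2},$$
and the claim completes the proof. □

## C Spreading of One Message

We prove Lemma 4. Put $\sigma=d^{-k/(k+1)}$, so that $1/d\le\sigma\le\zeta\le1$ and $\sigma/\zeta=1/(4Z)$.

Fix an input. Its route is deterministic until its first good chain $u$, say in layer $s$. For a wire $e$, define
$$\psi(e)=b\Pr[\text{the message uses }e]-1/m .$$
For a chain $x$, let $\phi(x)$ be the least number of good chains on a path from layer 1 to $x$, counting $x$. We show that every wire $e$ leaving a chain $x$ in a layer $t\ge s$ satisfies
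$$|\psi(e)|\le2\zeta^{\phi(x)-1}.\tag{3}$$
In layer $r$ we have $\phi\ge g$, so (3) implies the lemma.

**The walk without corruption.** For $x$ in layer $s+i$,
$$|W^i_{ux}-1/m|\le\zeta^{\phi(x)-1}.\tag{4}$$
If $W^i_{ux}>0$, then $\phi(x)\le i+1$, and (4) follows from (1).

Otherwise $i\le k$, and the left side is $1/m\le\zeta^k$. It suffices to show that $\phi(x)\le k+1$, which is immediate if $s+i\le k+1$. If $s+i>k+1$, follow the message's initial route of bad chains to layer $s+i-k-1<s$. By (1), $x$ can be reached from there in $k+1$ further layers.

**Induction.** In layer $s$ we have $\psi(e)=W^0_{ux}-1/m$, so (4) gives (3). Let $t>s$.

If $x$ is bad, $e$ carries the same message as a fixed input wire of $x$. That wire leaves a predecessor $y$ with $\phi(y)\ge\phi(x)$, and (3) follows.

If $x$ is good, then $\psi(e)=\rho_t(x)-1/m$, where $\rho_t$ is the distribution of the message's chain in layer $t$. For a bad chain $B$ in one of the layers $s,\dots,t-1$, define
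$$\xi_B(y)=\Pr[\text{the message goes from }B\text{ to }y]-\Pr[\text{it visits }B]\,W_{By}.$$
This vector sums to zero. Moreover, $\xi_B(y)$ equals $W_{By}$ times the difference between two averages of $\psi$: one over the link to $y$, and one over all outputs of $B$. By induction,
$$|\xi_B(y)|\le4\zeta^{\phi(B)-1}W_{By}.$$

Good chains forward exactly according to $W$. If $B$ lies $i_B\ge1$ layers before $t$, unrolling the recursion for $\rho_t$ gives
$$\rho_t(x)=W^{t-s}_{ux}+\sum_B(\xi_BW^{i_B-1})(x).$$

Consider one term, with $i=i_B$. For $i\le k$, its absolute value is at most $4\zeta^{\phi(B)-1}W^i_{Bx}$. For $i>k$, we use (1) and the fact that $\xi_B$ sums to zero to bound it by $4\zeta^{\phi(B)-1}d^{-(i-1)}$. In both cases it is at most $4\zeta^{\phi(B)-1}\sigma^i$.

The term vanishes unless $x$ is reachable from $B$, and then $\phi(x)\le\phi(B)+i$. Each term is therefore at most
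$$4\zeta^{\phi(x)-1}(\sigma/\zeta)^i\le\zeta^{\phi(x)-1}/Z .$$
Summing over at most $Z$ bad chains and adding (4) proves (3). □

## D Exchanging Two Messages

We prove Lemma 5. Call the two inputs Alice and Bob, and let $u,u'$ be their first good chains, which are deterministic.

A good chain is *terminal* if one of its output wires meets no further good chain. Let $Q(x,y)$ be the probability that a message in a good chain $x$ later visits $y$. By condition 1, $u$ and $u'$ are not terminal. By condition 2, every terminal chain $y$ lies in a later layer than both, and
$$|mQ(x,y)-1|\le\epsilon/20\qquad\text{for }x\in\{u,u'\}.\tag{5}$$

**Concentration.** Suppose $j$ specified messages enter a good chain $x$, and $N$ of them later visit $y$. For every $\gamma\ge0$,
$$\mathbb E[\gamma^N]\le\bigl(1+(\gamma-1)Q(x,y)\bigr)^j.\tag{6}$$

To see this, let $G(e)$ be the expectation of $\gamma^{\mathbf 1[\text{visits }y]}$ for a single message on wire $e$. Follow the product of $G$ over the wires carrying the $j$ messages, until they reach the layer of $y$. A bad chain leaves this product unchanged. A good chain holding $i$ of the messages sends them to a uniform $i$-subset of its outputs. By Maclaurin's inequality, the expected product over that subset is at most the $i$th power of the mean of $G$ over the outputs. That mean is the value of $G$ on each input of the chain. Thus the expected product never increases, which proves (6).

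For $x\in\{u,u'\}$ and terminal $y$, let $N(x,y)$ count the messages that visit $x$, $y$ and $z$. Apply (6) from $y$ to $z$, conditionally on the earlier layers, and then from $x$ to $y$. This bounds the moment generating function of $N(x,y)$ by that of a binomial variable with mean
$$\bar N(x,y)=b\,Q(x,y)Q(y,z)\ge b/(3m^2).$$
There are at most $2rm$ pairs $(x,y)$. By the Chernoff bound, all their counts lie within a factor $1\pm\epsilon/20$ of these means, except with probability
$$\beta\le4rm\exp\!\left(-\frac{\epsilon^2b}{3600m^2}\right)\le\frac{\delta}{8m^4}.$$

**The switch.** A *routing* specifies every message's sequence of wires. All routings consistent with the adversary's permutations are equally likely.

Given a routing, let $v,v'$ be the last good chains of Alice and Bob. These are terminal. A *helper pair* is an ordered pair of distinct messages, Carol and Dave, other than Alice and Bob, such that Carol visits $u,v',z$ and Dave visits $u',v,z$.

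Cut the four routes as follows:

| Message | Cut inside | Pieces | New route |
|---|---|---|---|
| Alice | $u,v$ | $A_1A_2A_3$ | $A_1C_2B_3$ |
| Bob | $u',v'$ | $B_1B_2B_3$ | $B_1D_2A_3$ |
| Carol | $u,v',z$ | $C_1C_2C_3C_4$ | $C_1A_2D_3C_4$ |
| Dave | $u',v,z$ | $D_1D_2D_3D_4$ | $D_1B_2C_3D_4$ |

The new routes use the same wires, and every new joint lies inside a good chain or inside $z$. They therefore form a consistent routing. Alice and Bob have exchanged outputs and last good chains, and all other outputs are unchanged. Carol and Dave are again a helper pair, and repeating the operation restores the original routing. All of this remains true if $u=u'$ or $v=v'$.

Let $X$ be the number of helper pairs, and put
$$R=\frac{X}{(b/m)^2\,Q(v,z)\,Q(v',z)}.$$
The switch is an involution on routings with a marked helper pair, and it preserves the denominator. Hence, for every set $S$,
$$\mathbb E\bigl[\mathbf 1_S(\pi)R\bigr]=\mathbb E\bigl[\mathbf 1_S(\pi\circ\tau)R\bigr].\tag{7}$$

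**Removing the weight.** Since $X\le b^2$, condition 3 gives $R\le4m^4$ always. On the concentration event,
$$(N(u,v')-3)(N(u',v)-3)\le X\le N(u,v')\,N(u',v).$$
The bound on $b$ ensures $3\le\epsilon\bar N(x,y)/20$. Together with (5), this gives
$$e^{-\epsilon/2}\le(1-\epsilon/10)^2(1-\epsilon/20)^2\le R\le(1+\epsilon/20)^4\le e^{\epsilon/2}$$
on that event. Using (7), we conclude that
$$\Pr[\pi\in S]\le\beta+e^{\epsilon/2}\,\mathbb E\bigl[\mathbf 1_S(\pi\circ\tau)R\bigr]\le e^\epsilon\Pr[\pi\circ\tau\in S]+(1+4e^{1/2}m^4)\beta .$$
The last term is at most $8m^4\beta\le\delta$. □
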